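# The QAP-Polytope and the Price of Full Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The star-transformation of Jünger and Kaibel realizes the quadratic assignment polytope with codimension $n^2-3n+1$ and with $2((n-1)!)^2$ symmetries that permute coordinates. Its authors suspected that the remaining equations cannot be removed without losing the combinatorial structure. We determine how much must be lost when structure is measured by such coordinate symmetries. For every $n\ge5$ we construct a full-dimensional coordinate projection with at least $(n-1)!$ of them. For sufficiently large $n$ we prove that no full-dimensional polytope with the same face lattice has more. Again for large $n$, the star-transformation is exactly optimal: saving a single coordinate costs a factor of at least $n-1$ in symmetry, and gaining symmetry requires cubic codimension. For codimension at most $c$, where $0\le c\le n^2$, the largest number of coordinate symmetries is $(\Theta(n+c^2/n^2))^n$.

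**Keywords:** Quadratic Assignment Problem, QAP-Polytope, Star-Transformation, Symmetry

**MSC Classification:** 90C27, 90C57, 52B15

## 1 Introduction

Two properties make a polytope convenient for polyhedral investigations. If it is full-dimensional, then every facet has a unique inequality up to scaling. If it is invariant under many permutations of the coordinates, then one inequality and one proof serve for many facets. The natural realization of the quadratic assignment polytope $\mathcal{QAP}_n$ has $2(n!)^2$ such *coordinate symmetries*, but it satisfies about $2n^3$ independent equations.

Jünger and Kaibel (1997) found a compromise. Their star-transformation discards the variables of one facility and one location. It leaves $n^2-3n+1$ independent equations, and the other facilities and locations can still be permuted independently. They remark that full dimension appears to be incompatible with a good combinatorial description of the vertices, but they do not formalize or prove this.

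Full dimension alone is easy to obtain, for instance by eliminating the variables of a basis of their equation system. The monomial bases of Rhoades (2024) for low-degree functions on the symmetric group also yield, in degree two, a full-dimensional projection. Both constructions depend on the linear order of the indices. On the side of lower bounds, Yannakakis (1991) and Kaibel, Pashkovich, and Theis (2012) showed that coordinate symmetry can force a formulation to have many *inequalities*. We do not know of an earlier bound on the number of *equations* that it forces for the quadratic assignment polytope.

In this paper, we study the largest number $s(n,c)$ of coordinate symmetries of a polytope that has the face lattice of $\mathcal{QAP}_n$ and codimension at most $c$. The polytope need not have 0/1-vertices, nor be an affine image of $\mathcal{QAP}_n$, and no symmetry group is prescribed. For all sufficiently large $n$ we prove

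$$
\begin{aligned}
s(n,0)&=(n-1)!,\\
s(n,c)^{1/n}&=\Theta\left(n+c^2/n^2\right) &&(0\le c\le n^2),\\
s(n,c)&\le 2\,(n-1)!\,(n-2)! &&(c<n^2-3n+1),\\
s(n,c)&=2\,((n-1)!)^2 &&(n^2-3n+1\le c\le n^3/13).
\end{aligned}
$$

Thus the star-transformation is optimal down to the last coordinate, and full dimension leaves essentially the square root of its number of symmetries. All lower bounds on $s(n,c)$ come from deleting variables of the natural realization.

Section 2 fixes the notation, and Section 3 contains the constructions. In Section 4 we show that the face lattice determines $\mathcal{QAP}_n$ up to projective transformations for $n\ge6$. This allows us to treat all realizations by one character computation. Section 5 derives the bounds.

## 2 The Polytope $\mathcal{QAP}_n$ and Its Realizations

### 2.1 Notation and Known Facts

Let $\mathcal N=\{1,\dots,n\}$, $m=n-1$, and $\mathcal N^\star=\{1,\dots,m\}$. We regard the symmetric group $S_m$ as the stabilizer of $n$ in $S_n$. The alternating group on a set $B$ is denoted by $\mathrm{Alt}(B)$, and $A_k=\mathrm{Alt}(\{1,\dots,k\})$.

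The graph $\mathcal G_n$ has the nodes $(i,j)\in\mathcal N\times\mathcal N$, arranged in rows and columns. Its edges are the pairs $[i,j,k,l]=\{(i,j),(k,l)\}$ with $i\ne k$ and $j\ne l$. For $\pi\in S_n$ let $x_{ij}(\pi)$ be $1$ if $\pi(i)=j$ and $0$ otherwise, and let $y_{[i,j,k,l]}(\pi)=x_{ij}(\pi)x_{kl}(\pi)$. We say that $\pi$ *contains* the edge $e$ if $y_e(\pi)=1$. The quadratic assignment polytope is

$$\mathcal{QAP}_n=\mathrm{conv}\{(x(\pi),y(\pi))\mid\pi\in S_n\}.$$

We write $x(S)$ for the sum of the node variables in $S$, and $y(S:T)$ for the sum of the edge variables between $S$ and $T$. The polytope satisfies

$$x(\mathrm{row}_i)=x(\mathrm{col}_j)=1,\tag{1}$$

$$y((i,j):\mathrm{row}_k)=y((i,j):\mathrm{col}_l)=x_{ij}\qquad(k\ne i,\ l\ne j).\tag{2}$$

The *star-polytope* $\mathcal{QAP}^\star_m$ is the projection of $\mathcal{QAP}_n$ to the variables of $\mathcal G_m$. With rows and columns taken in $\mathcal G_m$, it satisfies

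$$x(\mathrm{row}_i\cup\mathrm{row}_k)-y(\mathrm{row}_i:\mathrm{row}_k)=1\qquad(i\ne k),\tag{3}$$

$$x(\mathrm{col}_j\cup\mathrm{col}_l)-y(\mathrm{col}_j:\mathrm{col}_l)=1\qquad(j\ne l).\tag{4}$$

The following facts are Proposition 1, Corollary 5, and Theorems 11 and 16 of Jünger and Kaibel (1997).

**Proposition 1.** *Let $n\ge3$.*

*(i) The projection to the variables of $\mathcal G_m$ is one-to-one on the affine hull of $\mathcal{QAP}_n$.*

*(ii) The dimension of $\mathcal{QAP}_n$ is $\frac12m^2(m-1)^2+n$, and $\mathcal{QAP}^\star_m$ has codimension $n^2-3n+1$.*

*(iii) The columns of the system (3), (4) that belong to the $n^2-3n+1$ edges*
$$E_{\rm bas}=\{[1,j,2,l]\mid j<l\le m\}\cup\{[i,1,k,2]\mid i<k\le m\}$$
*are linearly independent.*

*(iv) Each inequality $y_e\ge0$ defines a facet of $\mathcal{QAP}_n$.*

### 2.2 Gaps and Coordinate Symmetries

A *realization* of $\mathcal{QAP}_n$ is a polytope $\mathcal P\subset\mathbb R^N$ together with an isomorphism between its face lattice and that of $\mathcal{QAP}_n$. Its vertices are thereby labeled with the elements of $S_n$. Its *gap* is $N-\dim\mathcal P$.

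A *coordinate symmetry* of $\mathcal P$ is a permutation of its vertices that is induced by a permutation of the coordinates of $\mathbb R^N$. These symmetries form a group $H(\mathcal P)$, and we define

$$s(n,c)=\max\{\,|H(\mathcal P)| : \mathcal P\text{ is a realization of }\mathcal{QAP}_n\text{ with gap at most }c\,\}.$$

A pair $(g,h)\in S_n\times S_n$ acts on the vertices by $\pi\mapsto h\pi g^{-1}$. These maps and $\tau:\pi\mapsto\pi^{-1}$ generate a group $\Gamma$ of $2(n!)^2$ coordinate symmetries of $\mathcal{QAP}_n$. The subgroup generated by $S_m\times S_m$ and $\tau$ has order $2(m!)^2$ and consists of coordinate symmetries of the star-polytope.

## 3 Projections Beyond the Star-Transformation

### 3.1 A Full-Dimensional Projection

The first construction keeps the simultaneous permutations of the first $m$ rows and columns. It retains some of the variables that the star-transformation discards.

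**Theorem 2.** *Let $n\ge5$. Project $\mathcal{QAP}_n$ to the following variables, where in (b), (c), and (d) the indices $i,j,k,l$ are pairwise distinct elements of $\mathcal N^\star$:*

*(a) $x_{11},\dots,x_{nn}$,*

*(b) all $y_{[i,j,k,l]}$,*

*(c) all $y_{[i,j,k,k]}$ and all $y_{[i,j,k,n]}$,*

*(d) all $y_{[i,j,n,i]}$.*

*The image is a full-dimensional 0/1-polytope that is affinely isomorphic to $\mathcal{QAP}_n$. The $(n-1)!$ maps $(g,g)$ with $g\in S_m$ are coordinate symmetries of it.*

*Proof.* The list is invariant under these maps. Its length is

$$n+m(m-1)\left(\tfrac12(m-2)(m-3)+2(m-2)+1\right)=n+\tfrac12m^2(m-1)^2,$$

which is the dimension of $\mathcal{QAP}_n$. It remains to prove that the projection is one-to-one on the affine hull. Let $(x,y)$ be a difference of two points of the affine hull, and suppose that it vanishes on the listed variables. It satisfies (2) and the homogeneous versions of (1), (3), and (4).

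For distinct $i,j,k\in\mathcal N^\star$, all edges between $(i,j)$ and $\mathrm{row}_k$ except one are listed in (b) or (c). Hence (2) gives

$$y_{[i,j,k,i]}=x_{ij}.\tag{5}$$

Next apply (2) to $(i,j)$ and $\mathrm{col}_i$. By (d) and (5),

$$y_{[i,j,j,i]}=-(m-3)\,x_{ij}.\tag{6}$$

The left-hand side is symmetric in $i$ and $j$, and $m>3$. Therefore $x_{ij}=x_{ji}$ on $\mathcal G_m$. Let $r_i$ be the common sum of $x$ over the $i$-th row and over the $i$-th column of $\mathcal G_m$.

Fix distinct $i,k\in\mathcal N^\star$ and put $z=y_{[i,i,k,k]}+y_{[i,k,k,i]}$. Apart from these two edges, the unlisted edges of $\mathcal G_m$ between rows $i$ and $k$ are $[i,j,k,i]$ and $[k,j,i,k]$ with $j\notin\{i,k\}$. Those between columns $i$ and $k$ are $[i,k,j,i]$ and $[k,i,j,k]$ with $j\notin\{i,k\}$. By (5), equations (3) and (4) become

$$z+(r_i-x_{ik})+(r_k-x_{ik})=r_i+r_k,\qquad z+2(m-2)x_{ik}=r_i+r_k.$$

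Thus $z=2x_{ik}$ and $2(m-1)x_{ik}=r_i+r_k$.

So every off-diagonal entry $x_{ik}$ is the average of the off-diagonal entries in rows $i$ and $k$ of $\mathcal G_m$. Applying this to the largest entries shows that all off-diagonal entries are equal. By (1) their sum is $x_{nn}=0$, so they vanish. Now (5), (6), and $z=0$ show that all variables of $\mathcal G_m$ vanish. Proposition 1(i) gives $(x,y)=0$. $\square$

### 3.2 Projections with a Prescribed Gap

**Proposition 3.** *For $n\ge5$ and $0\le c\le n^2$, some coordinate projection of $\mathcal{QAP}_n$ is a realization with gap at most $c$ and with at least $(e^{-5}c/n)^{2n}$ coordinate symmetries.*

*Proof.* Let $q=1+\lfloor c/n\rfloor$. Divide $\{3,\dots,m\}$ into intervals of length $q$, the last one possibly shorter. These intervals and the sets $\{1\}$ and $\{2\}$ are called blocks. From the star-polytope, delete the variables $[1,j,2,l]\in E_{\rm bas}$ with $j,l$ in different blocks and the variables $[i,1,k,2]\in E_{\rm bas}$ with $i,k$ in different blocks.

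By Proposition 1(iii) the result is a realization. Its gap is the number of remaining edges of $E_{\rm bas}$, namely $\sum_B|B|(|B|-1)\le(q-1)n\le c$.

As the blocks are intervals, the deleted set is invariant under independent permutations of the rows and of the columns within blocks. This gives $(\prod_B|B|!)^2$ coordinate symmetries. From $r!\ge q^re^{-q}$ and $q\le n+1$ we obtain

$$\prod_B|B|!\ge q^{n-3}e^{-2n}\ge(e^{-5}q)^n.\qquad\square$$

## 4 A Technique for Arbitrary Realizations

Throughout this section let $n\ge6$.

### 4.1 The Space of Affine Functions

For a realization $\mathcal P$, let $W_{\mathcal P}\subset\mathbb R^{S_n}$ consist of the restrictions of the affine functions to the vertices. For $\mathcal{QAP}_n$ itself we write $W$. This space is spanned by the functions $y_e$, which are the matrix coefficients of the action of $S_n$ on ordered pairs of distinct points. Its decomposition is classical; for its use in the present setting see Barvinok (1992) and Barvinok and Stephen (2003).

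Let $a_1(g)$ be the number of fixed points of $g$, and let $a_2(g)$ be its number of 2-cycles. The nontrivial irreducible constituents of the action on ordered pairs have the characters

$$\chi_1=a_1-1,\qquad\chi_2=\tfrac12a_1(a_1-3)+a_2,\qquad\chi_3=\tfrac12a_1(a_1-3)+1-a_2.$$

Their degrees are $d_1=n-1$, $d_2=\frac12n(n-3)$, and $d_3=d_2+1$. Hence $W$ is the direct sum of the constants and of three spaces $\{\pi\mapsto\langle M,R_i(\pi)\rangle\mid M\in\mathbb R^{d_i\times d_i}\}$, where $R_i$ is an orthogonal representation with character $\chi_i$.

Composition with $(g,h)$ replaces $M$ by $R_i(h)^TMR_i(g)$, and composition with $\tau$ replaces it by $M^T$. Therefore the character $\omega$ of $\Gamma$ on $W$ modulo the constants satisfies

$$\omega(g,h)=\sum_{i=1}^3\chi_i(g)\chi_i(h),\qquad\omega((g,g)\tau)=\sum_{i=1}^3\chi_i(g^2).\tag{7}$$

In particular, with $a_1=a_1(g)$ and $a_2=a_2(g)$,

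$$\omega(g,1)=d_3+d_1(a_1-1)+\tfrac12(d_2+d_3)\,a_1(a_1-3)-a_2.\tag{8}$$

The coefficient $-1$ of $a_2$ is the main obstruction to full dimension.

### 4.2 The Face Lattice Determines the Polytope

The proof of part (i) below rescales slack matrices, in the spirit of Gouveia *et al.* (2020). Part (ii) uses the projector criterion of Friese and Ladisch (2016). Its counterpart for the Birkhoff polytope is due to Baumeister and Ladisch (2018).

**Proposition 4.**

*(i) For every realization $\mathcal P$ there is a positive function $\lambda$ on $S_n$, unique up to a constant factor, with $W_{\mathcal P}=\lambda W$. In other words, $\mathcal{QAP}_n$ is projectively unique.*

*(ii) The automorphism group of the face lattice of $\mathcal{QAP}_n$ is $\Gamma$.*

*Proof.* For each edge $e$ choose a nonnegative $f_e\in W_{\mathcal P}$ with the same zeros as $y_e$. Let $\pi\in S_n$ and let $t$ be a transposition. We claim that $f_e(\pi t)/f_e(\pi)$ is the same for all edges $e$ contained in both $\pi$ and $\pi t$.

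These edges are $e(i,k)=[i,\pi(i),k,\pi(k)]$ with $i,k$ fixed by $t$. Take four distinct points $i,i',k,k'$ fixed by $t$. The eight permutations

$$\pi\,(i\ i')^{u_1}(k\ k')^{u_2}\,t^{u_3}\qquad(u\in\{0,1\}^3)$$

are the vertices of a face $\mathcal F$ of $\mathcal{QAP}_n$, obtained by setting to zero all node variables that they do not use. The affine functions on $\mathcal F$ are the polynomials of degree at most two in $u$. So $\mathcal F$ has dimension six, and its unique affine dependence involves all eight vertices.

Both $y_{e(i,k)}$ and $y_{e(i',k)}$ restrict to $(1-u_1)(1-u_2)$. The six zeros of this function are affinely independent, and hence form a facet of $\mathcal F$. Thus $f_{e(i,k)}$ and $f_{e(i',k)}$ define the same facet of the corresponding face of $\mathcal P$, and they are proportional on that face. Changing one index at a time proves the claim.

Call the common ratio $\rho(\pi,\pi t)$. The product of $\rho$ along a closed walk of transpositions is $1$ whenever all permutations of the walk contain a common edge. Now $S_n$ is presented by its transpositions, with the relations $t^2=1$ and the relations identifying $sts$ as a transposition. Each relation involves at most four points. Since $n\ge6$, the walks belonging to it have a common edge. Hence the product is $1$ along every closed walk, and $\rho(\pi,\pi t)=\lambda(\pi t)/\lambda(\pi)$ for a positive function $\lambda$.

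The permutations containing $e$ are connected by transpositions, so $f_e$ is a positive multiple of $\lambda y_e$. This gives $\lambda W\subseteq W_{\mathcal P}$, and the dimensions agree.

For uniqueness, suppose that $\mu W=W$ with $\mu>0$. By Proposition 1(iv), $\mu y_e$ is a multiple of $y_e$. So $\mu$ is constant on the permutations containing any given edge. It therefore agrees on $\pi$ and $\pi t$, and is constant. This proves (i).

Let $G$ be the automorphism group of the face lattice, acting on $S_n$. By (i), every $\alpha\in G$ satisfies $W\circ\alpha=\lambda_\alpha W$ for a positive $\lambda_\alpha$, and $\lambda_{\alpha\beta}$ is proportional to $(\lambda_\alpha\circ\beta)\lambda_\beta$. The pointwise geometric mean $\mu$ of all $\lambda_\alpha$ is therefore proportional to $(\mu\circ\beta)\lambda_\beta$ for every $\beta\in G$.

For $\beta\in\Gamma$ the function $\lambda_\beta$ is constant. Then $\mu\circ\beta$ is proportional to $\mu$, and hence equal to it. Since $\Gamma$ is transitive, $\mu$ is constant, and so is every $\lambda_\beta$ with $\beta\in G$.

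Thus $G$ preserves $W$ and commutes with the orthogonal projection onto $W$. The entries of this projection are $(1+\omega(\pi^{-1}\pi',1))/n!$. A transposition has $a_1=n-2$ and $a_2=1$, while all other $g\ne1$ have $a_1\le n-3$. By (8), the transpositions are exactly the maximizers of $\omega(g,1)$ among all $g\ne1$. So $G$ preserves the Cayley graph of $S_n$ generated by all transpositions. The automorphism group of this graph is $\Gamma$ (Ganesan, 2015, Theorem 1.1). $\square$

### 4.3 The Character of the Equations

Let $\mathcal P$ be a realization with gap at most $c$, and let $H=H(\mathcal P)$. By Proposition 4(ii), $H$ is a subgroup of $\Gamma$. Relabeling the vertices allows us to replace it by any conjugate in $\Gamma$.

The group $H$ permutes the set $X\subset W_{\mathcal P}$ of distinct coordinate functions. Let $\xi(\gamma)$ be the number of elements of $X$ fixed by $\gamma\in H$. Clearly,

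$$0\le\xi(\gamma)\le\xi(\gamma^k)\qquad(k\ge1).\tag{9}$$

**Lemma 5.** *On $H$ we have $\xi=\omega+\zeta$, where $\zeta$ is a character of degree at most $c$ (possibly zero).*

*Proof.* Write $W_{\mathcal P}=\lambda W$. Every $\gamma\in H$ preserves both $W_{\mathcal P}$ and $W$. By uniqueness, $\lambda\circ\gamma$ is proportional to $\lambda$, hence equal to it. Multiplication by $\lambda$ is therefore an isomorphism of $H$-modules, and $W_{\mathcal P}$ modulo the constants has character $\omega$.

The permutation module $\mathbb R^X$ maps onto this quotient. Its kernel has dimension $|X|-\dim\mathcal P\le c$, and we let $\zeta$ be the character of the kernel. $\square$

**Lemma 6.** *The following statements hold, and so do their counterparts for columns.*

*(i) If $(g,1)\in H$ and $g$ has a 4-cycle but no 2-cycle, then $\zeta(g^2,1)>\zeta(g,1)$. In particular, $\mathcal P$ is not full-dimensional.*

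*(ii) If $\mathrm{Alt}(B)\times1\subseteq H$ and $|B|\ge8$, then the restriction of $\zeta$ to $\mathrm{Alt}(B)$ has an irreducible constituent other than the trivial character and the standard character of degree $|B|-1$.*

*Proof.* In (i) we have $a_1(g^2)=a_1(g)$ and $a_2(g^2)>a_2(g)$. So (8) gives $\omega(g^2,1)<\omega(g,1)$, and the claim follows from (9).

For (ii), apply (i) to a product $g$ of two disjoint 4-cycles in $B$. Neither of the two named characters distinguishes $g$ from $g^2$. $\square$

Already for $n\ge6$, then, no full-dimensional realization has a cyclic shift of four rows, with the columns fixed, as a coordinate symmetry.

### 4.4 Some Facts on Permutation Groups

We use three published results. The third depends on the classification of finite simple groups and is needed only for Theorem 10.

**Proposition 7.**

*(i) (Rasala, 1977) For $k\ge15$, every irreducible character of $S_k$ other than $1,\chi_1,\chi_2,\chi_3$ and their products with the sign has degree at least $k(k-1)(k-5)/6$.*

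*(ii) (Dixon and Mortimer, 1996, a special case of Theorem 5.2A) Let $k\ge15$ and $1\le r\le k/4$. Every subgroup of $A_k$ of index less than $\binom kr$ leaves some set $\Delta$ with $|\Delta|<r$ invariant and contains the alternating group on the complement of $\Delta$.*

*(iii) (Maróti, 2002, Corollary 1.5) Let $q\ge4$. A permutation group on $r\ge1$ points with no composition factor $A_k$, $k>q$, has order at most $(q!)^{(r-1)/(q-1)}$, and hence at most $q^r$.*

On restriction to $A_k$, an irreducible character of $S_k$ stays irreducible or splits into two of equal degree, and $\chi_1,\chi_2,\chi_3$ stay irreducible. So (i) holds for $A_k$ with the bound $k(k-1)(k-5)/12$. In particular, for $|B|\ge15$ the constituent in Lemma 6(ii) has degree at least $|B|(|B|-3)/2$.

Under the assumptions of (ii), an element all of whose cycles have length at least $r$ lies in no proper subgroup of $A_k$ of index less than $\binom kr$. Here fixed points count as cycles of length one.

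For a permutation group $G$ on a set $\Omega$, join two points if some 3-cycle in $G$ moves both. The connected components are the *classes* of $G$. They are permuted by $G$, and none has size two. For every class $B$ we have $\mathrm{Alt}(B)\subseteq G$, because a connected family of 3-cycles generates the alternating group on its support. The next lemma adapts Bochert's classical argument (see Dixon and Mortimer, 1996, Section 3.3).

**Lemma 8.** *If $|\Omega|\le\nu$ and $k(p)$ denotes the size of the class of $p$, then*
$$|G|\le\prod_{p\in\Omega}2\max\{k(p),\sqrt\nu\}.$$

*Proof.* Let $B_1,\dots,B_t$ be the classes of size at least three. Their pointwise stabilizer $G'$ acts faithfully on the $r$ remaining points and contains no 3-cycle. Let $T$ be a smallest set of these points whose pointwise stabilizer in $G'$ is trivial.

Suppose that $|T|>r/2$. The complement of $T$ is smaller than $T$, so some $g\in G'\setminus\{1\}$ has its support in $T$. Let $g$ move $p$. Some $h\in G'\setminus\{1\}$ fixes $T\setminus\{p\}$ pointwise, and it must move $p$. The two supports meet exactly in $p$, so the commutator of $g$ and $h$ is a 3-cycle, a contradiction.

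Hence $|G'|\le r^{|T|}\le\nu^{r/2}$, and

$$|G|\le t!\,|G'|\prod_j|B_j|!\le\nu^{r/2}\prod_j\left(\nu\,|B_j|!\right).$$

For $k\ge3$ and $b=\max\{k,\sqrt\nu\}$ we have $\nu\,k!\le b^2\cdot2b^{k-2}=2b^k$. The bound follows. $\square$

## 5 Gaps, Symmetries, and Optimality

We keep the notation of Section 4.3. Let $H^0=H\cap(S_n\times S_n)$, a subgroup of index at most two in $H$. Let $H_1,H_2$ be its projections to the two factors, and put

$$K_1=\{g\mid(g,1)\in H\},\qquad K_2=\{h\mid(1,h)\in H\}.$$

Then $K_i$ is normal in $H_i$, and

$$|H^0|=|K_1||H_2|=|H_1||K_2|.\tag{10}$$

### 5.1 Optimality of the Star-Transformation

**Theorem 9.** *Let $n$ be sufficiently large.*

*(i) If $0\le c<n^2-3n+1$, then $s(n,c)\le2(n-1)!(n-2)!$.*

*(ii) If $n^2-3n+1\le c\le n^3/13$, then $s(n,c)=2((n-1)!)^2$.*

*Proof.* The star-polytope gives the lower bound in (ii). Consider a realization with gap $c\le n^3/13$ and $|H|>2(n-1)!(n-2)!$. It suffices to show that $|H|\le2(m!)^2$ and $c\ge n^2-3n+1$.

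By (10), each $K_i$ has index less than $n^3<\binom n4$ in $S_n$. Proposition 7(ii) yields sets $\Delta_i$ with $|\Delta_i|\le3$ such that $K_i\cap A_n$ leaves $\Delta_i$ invariant and contains $\mathrm{Alt}(\mathcal N\setminus\Delta_i)$. Since $H_i$ normalizes $K_i\cap A_n$, it also leaves $\Delta_i$ invariant.

**Neither set is empty.** Suppose, say, that $A_n\times1\subseteq H$. Since $c<n(n-1)(n-5)/12$, the restriction of $\zeta$ to $A_n$ has only the constituents $1,\chi_1,\chi_2,\chi_3$.

Choose $g\in A_n$ with one 2-cycle and all other cycles of length at least five. The values of $(\chi_1,\chi_2,\chi_3)$ are $(-1,1,0)$ at $g$ and $(1,-1,0)$ at $g^2$. By (7) and (9),

$$\zeta(g^2,1)-\zeta(g,1)\ge2(d_2-d_1).$$

Only $\chi_1$ contributes positively to this difference, so it occurs at least $d_2-d_1$ times. Then $c\ge d_1(d_2-d_1)>n^3/13$, a contradiction.

**Both sets are singletons.** If $H\ne H^0$, then $K_1$ and $K_2$ are conjugate in $S_n$, and $|\Delta_1|=|\Delta_2|$. So if exactly one set is a singleton, then $H=H^0$ and $|H|\le(n-1)!\cdot2(n-2)!$. If neither is, then $|H|\le8((n-2)!)^2$. Both bounds contradict our assumption. After relabeling we therefore have

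$$A_m\times A_m\subseteq H^0\subseteq S_m\times S_m,$$

which gives $|H|\le2(m!)^2$.

**The gap.** Restrict $\zeta$ to $A_m\times A_m$. Call an irreducible constituent $\psi\otimes\psi'$ *mixed* if both factors are nontrivial. A mixed constituent has degree at least $(m-1)^2$. By Lemma 6(ii) and Proposition 7(i), some constituent has $\psi(1)\ge m(m-3)/2$.

If that constituent is mixed, then $c\ge(m-1)m(m-3)/2$. If another one is mixed, then $c\ge(m-1)^2+m(m-3)/2$. Both bounds exceed $n^2$ for large $n$.

We may thus assume that no constituent is mixed. Then, for all $g,h\in A_m$,

$$\zeta(1,1)=\zeta(g,1)+\zeta(1,h)-\zeta(g,h).$$

Choose $g$ with all cycles on $\mathcal N^\star$ of length $3$ or $5$, and $h$ with all cycles on $\mathcal N^\star$ of length $7$ or $11$. Their orders are coprime, so $(g,1)$ is a power of $(g,h)$. At both $g$ and $h$ the values of $(\chi_1,\chi_2,\chi_3)$ are $(0,-1,0)$. Hence $\omega(g,1)=\omega(1,h)=-d_2$ and $\omega(g,h)=1$. With (9) we conclude that

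$$c\ge\zeta(1,1)=\xi(g,1)+\xi(1,h)-\xi(g,h)+2d_2+1\ge2d_2+1=n^2-3n+1.\qquad\square$$

### 5.2 Full-Dimensional Realizations

**Theorem 10.** *For sufficiently large $n$ we have $s(n,0)=(n-1)!$.*

*Proof.* Theorem 2 gives the lower bound. Suppose that a full-dimensional realization has $|H|>(n-1)!$. Then $\xi=\omega$ on $H$, and $|H^0|>n!/(2n)$.

Let $q$ be the least power of two with $2^{q/2}>n$. For large $n$ we have $32\le q\le4\log_2n<\sqrt n$. We first restrict the symmetries that move only rows or only columns. The argument is related to the treatment of alternating quotients by Babai (2016).

**Lemma 11.** *No subgroup of $K_1$ or $K_2$ has $A_q$ as a quotient.*

*Proof.* Every $g\in K_i\setminus\{1\}$ whose order is a power of two has a 2-cycle. Otherwise its shortest nontrivial cycle has length $2^a\ge4$. Then $g^{2^{a-2}}$ has a 4-cycle but no 2-cycle, contrary to Lemma 6(i).

Suppose that $L\subseteq K_i$ is a minimal subgroup with an epimorphism $\phi:L\to A_q$. Let $\bar g\in A_q$ consist of two cycles of length $q/2$. Taking the 2-part of any preimage, we obtain a preimage $g\in L$ whose order is a power of two.

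Let $p$ be a point on a 2-cycle of $g$. The stabilizer $L_p$ is a proper subgroup of index at most $n$, and it contains $g^2$. By minimality, $\phi(L_p)$ is a proper subgroup of $A_q$. Its index is at most $n<2^{q/2}\le\binom q{q/4}$. It contains $\bar g^2$, all of whose cycles have length $q/4$. This contradicts Proposition 7(ii). $\square$

We now determine $H$ in three steps.

**The groups $K_i$ are trivial.** Let $U_i$ be the union of the classes of $H_i$ of size greater than $\sqrt n$. The product $L_i$ of the alternating groups on these classes is normal in $H_i$. The intersection $K_i\cap L_i$ is normal in $L_i$, so it is a product of some of these simple factors. By Lemma 11 it is trivial.

Hence $K_i$ centralizes $L_i$. It then preserves every three-element subset of each of these classes, and so it fixes $U_i$ pointwise.

Let $r_i=n-|U_i|$. By symmetry we may assume $r_1\le r_2=r$. Lemma 11 and Proposition 7(iii) give $|K_1|\le q^r$. The pointwise stabilizer of $U_2$ in $H_2$ acts on $r$ points and has no class larger than $\sqrt n$. By Lemma 8 its order is at most $(2\sqrt n)^r$. Thus (10) yields

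$$\frac{n!}{2n}<|H^0|\le q^r\,(n-r)!\,(2\sqrt n)^r.$$

Since $n!/(n-r)!\ge(n!)^{r/n}\ge(n/e)^r$, we obtain

$$\left(\frac{\sqrt n}{2eq}\right)^r<2n.$$

For large $n$ this forces $r\le2$. If $r=2$, then $|K_1|\le2$ and $|H_2|\le2(n-2)!$, so $H^0$ is too small. Hence $r\le1$, and both $K_i$ are trivial.

**The group $H^0$ is $\{(g,g)\mid g\in S_m\}$, up to relabeling.** By the first step, $H^0$ is the graph of an isomorphism $H_1\to H_2$. Both groups have index less than $2n<\binom n2$ in $S_n$. By Proposition 7(ii), each is $S_n$, $A_n$, or the stabilizer of a point in $S_n$. Isomorphisms between such groups are induced by conjugation in $S_n$. After relabeling, $H^0=\{(g,g)\mid g\in G\}$ with $G\in\{S_n,A_n,S_m\}$.

Suppose that $A_n\subseteq G$. Choose $g_0\in A_n$ with all cycles of length at least five, and $g_1\in A_n$ with exactly one fixed point and no 2-cycle. We have $|X|=\dim\mathcal P<\binom n5$. By Proposition 7(ii), a coordinate fixed by $(g_0,g_0)$ is fixed by $(g,g)$ for all $g\in A_n$. Hence $\xi(g_0,g_0)\le\xi(g_1,g_1)$. But by (7) these two numbers are $2$ and $1$. Therefore $G=S_m$.

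**The transposition $\tau$.** Since $|H|>m!$, the group $H$ contains an element $(a,b)\tau$. This element normalizes $H^0$, and $\tau$ centralizes $H^0$. Thus $aga^{-1}=bgb^{-1}\in S_m$ for all $g\in S_m$. This implies $a=b\in S_m$, and so $\tau\in H$.

For an $m$-cycle $g\in S_m$, the square $g^2$ has one fixed point and no 2-cycle. By (7),

$$\xi((g,g)\tau)=\omega((g,g)\tau)=-1,$$

which contradicts (9). This completes the proof of Theorem 10. $\square$

### 5.3 The Range in Between

**Theorem 12.** *There are absolute constants $C_1,C_2>0$ such that for all $n\ge6$ and $0\le c\le n^2$*

$$C_1\left(n+\frac{c^2}{n^2}\right)\le s(n,c)^{1/n}\le C_2\left(n+\frac{c^2}{n^2}\right).$$

*The lower bound is achieved by coordinate projections of $\mathcal{QAP}_n$.*

*Proof.* For the lower bound, take the better of the projections in Theorem 2 and Proposition 3, and use $(n-1)!\ge(n/e^2)^n$.

For the upper bound, let $H^0$ act on the set $\Omega$ of the $n$ rows and the $n$ columns. Each class consists only of rows or only of columns. Let $B_1,\dots,B_t$ be the classes of size at least $15$, and restrict $\zeta$ to $\prod_j\mathrm{Alt}(B_j)$. The irreducible constituents are tensor products with one factor for each $j$.

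By Lemma 6(ii) and Proposition 7(i), we can assign to each $j$ a constituent whose $j$-th factor has degree at least $|B_j|(|B_j|-3)/2$. Several indices may receive the same constituent. Its degree is then at least the product of their bounds, and hence at least their sum. Consequently,

$$\sum_j\tfrac12|B_j|(|B_j|-3)\le c.$$

Summing over all classes $B$, we get

$$\sum_{p\in\Omega}k(p)=\sum_B|B|^2\le2c+28n.$$

Lemma 8 with $\nu=2n$ and the inequality between the arithmetic and geometric means now give

$$|H|\le2\left(2\left(\sqrt{2n}+\frac cn+14\right)\right)^{2n}.$$

Taking $n$-th roots proves the claim. $\square$

## 6 Conclusions

For large $n$, the equations left by the star-transformation cannot be blamed on its choice of variables. Every polytope with the same face lattice and at least as many coordinate symmetries satisfies at least as many independent equations. If unique facet inequalities are wanted, the projection of Theorem 2 provides them with the largest possible number of coordinate symmetries. Between the two, Theorem 12 shows that a gap of order $n^{3/2}$ gains only a factor $2^{O(n)}$ over full dimension.

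We have not determined the least $n$ from which Theorems 9 and 10 hold. Our bounds also concern permutations of coordinates only. It would be interesting to know the corresponding trade-off for 0/1-realizations when complementing variables is allowed as a symmetry.
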